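\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\bw}{\mathbf w}\newcommand{\bu}{\mathbf u}\newcommand{\bv}{\mathbf v}
\newcommand{\bx}{\mathbf x}\newcommand{\bg}{\mathbf g}\newcommand{\br}{\mathbf r}
\newcommand{\bz}{\mathbf z}\newcommand{\ba}{\mathbf a}\newcommand{\bp}{\mathbf p}
\newcommand{\bh}{\mathbf h}\newcommand{\be}{\mathbf e}
\newcommand{\bH}{\mathbf H}\newcommand{\bA}{\mathbf A}\newcommand{\bI}{\mathbf I}
\newcommand{\bT}{\mathbf T}\newcommand{\bU}{\mathbf U}\newcommand{\bB}{\mathbf B}
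\newcommand{\bxi}{\boldsymbol\xi}\newcommand{\bet}{\boldsymbol\eta}
\newcommand{\one}{\mathbf 1}\newcommand{\zero}{\mathbf 0}
\newcommand{\EE}{\mathbb E}\newcommand{\cE}{\mathcal E}\newcommand{\fM}{\mathfrak M}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\Var}{Var}\DeclareMathOperator{\diag}{diag}

\title{Overshoot and the Optimal Risk of Momentum Methods\\ for Overparameterized Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Momentum is often credited with better generalization. In one-pass overparameterized linear regression, its known benefit is speed: it fits directions with small eigenvalues sooner, at the cost of more variance. We determine the smallest excess risk that any one-pass momentum method can attain, with arbitrary memory, schedule and averaging, for every dyadic profile of the spectrum and the signal. At bounded signal-to-noise ratio, the bounds match up to factors $N^{o(1)}$ in the risk and in the sample size $N$. The answer depends on the \emph{overshoot} $K$, the size of the mean query points relative to the target. We show that (i) with bounded overshoot, as in accelerated SGD, momentum cannot improve the bias--variance trade-off of SGD; and (ii) overshoot $K$ divides the noise variance in this trade-off by $K^2$, and by no more, until a lower bound valid for all estimators takes over. Momentum therefore has a statistical benefit that does not come from faster convergence. It can lower the risk by a factor $\sqrt N$ when the noise is large and the signal lies entirely in the top eigen-direction.
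\end{abstract}

\section{Introduction}
The effect of momentum on convergence in stochastic least squares has been studied in detail \citep{jain,varre}. Its effect on generalization is harder to isolate. \citet{li} addressed this question by bounding the risk of accelerated SGD (ASGD) in each eigen-subspace of the data covariance. Comparing their bound with the one for SGD, they found that ASGD has less bias at small eigenvalues, more bias at large eigenvalues, and more variance everywhere. They concluded that it helps only when the signal sits at small eigenvalues and the noise is low.

That analysis concerns one algorithm and compares upper bounds. It leaves two questions open. Is the extra variance a property of ASGD, or must every momentum method pay it? And can momentum improve generalization on a problem where SGD already converges fast enough?

\paragraph{Contributions.}
We answer both questions for all one-pass methods whose query points and output are predetermined linear combinations of past stochastic gradients.
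\begin{itemize}
\item We determine the optimal risk of such methods with overshoot at most $K$ (Theorem~\ref{thm:main}). It is the sum of three explicit terms:
\[
\underbrace{\Phi}_{\text{paid by every estimator}}\;+\;\underbrace{\Psi_K}_{\text{SGD trade-off at noise variance }\sigma^2/K^2}\;+\;\underbrace{\Upsilon}_{\text{signal that one pass cannot reach}}.
\]
The upper bound uses only the moment assumptions of \citet{li} and a bounded signal-to-noise ratio. The lower bounds hold for Gaussian data.
\item We prove that a method with bounded overshoot that learns one eigen-direction must incur the variance of SGD in all the others (Theorem~\ref{thm:transfer}). The variance cost found by \citet{li} is thus a lower bound for this whole class, on every Gaussian instance.
\item We show that overshoot removes this cost. It can square the relative risk, and it can do no more (Theorem~\ref{thm:spike} and Corollary~\ref{cor:square}). For slowly decaying spectra, one pass is then minimax optimal among \emph{all} estimators up to logarithms, wherever the signal lies in the spectrum (Corollary~\ref{cor:minimax}).
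\end{itemize}

\noindent\textbf{Notation.} Vectors and matrices are in boldface, $\|\bu\|_\bH^2=\bu^\top\bH\bu$, and $\one$ is the all-ones vector. Logarithms are natural. The positive constants $c,C,C_0,N_0$ depend only on the parameters $\psi$ and $b$ of Section~\ref{sec:assumptions}, and $c,C$ may change from line to line. The symbol $\tilde\Theta$ hides powers of $\log N$.

\section{Related Work}
\citet{zou} gave dimension-free risk bounds for averaged SGD, and \citet{li} extended them to the ASGD scheme of \citet{jain}. Later work sharpened the speed benefit under power-law spectra \citep{zhang,ferbach,wan}. \citet{yarotsky} showed that a power-law memory kernel can nearly double the exponent of bias decay. We use a kernel of this type as a subroutine. In these works momentum helps by fitting more directions. \citet{wan} also prove a lower bound, for methods with nonincreasing step sizes and convex averaging.

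For offline estimators, ridge regression and gradient descent have the same variance term as SGD \citep{tsigler,wu}. Sharper spectral filters can do better. Principal component regression dominates all monotone filters \citep{kim}, and the best filter in spiked models can be non-monotone and is attained by self-distillation \citep{lecoiu}. These estimators store and reuse the sample. We show when comparable gains are available from one gradient per sample.

Our proofs borrow several ideas. Sharpening ridge solves into a spectral projection by a polynomial is due to \citet{frostig}, with a Chebyshev version by \citet{allenzhu}. Repeated filtering appears in self-distillation \citep{mobahi} and in the noisy power method \citep{hardt}. \citet{arnold} query gradients at far extrapolated points for a different purpose. Information inequalities along rotations were developed for principal component analysis by \citet{wahl}.

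\section{Preliminaries}
\subsection{Linear Regression and Momentum Methods}
Let $L(\bw)=\frac12\EE(y-\langle\bw,\bx\rangle)^2$ on $\mathbb R^d$, with minimizer $\bw^*$ and Hessian $\bH=\EE[\bx\bx^\top]=\sum_i\lambda_i\bv_i\bv_i^\top$. We scale the features so that $1\ge\lambda_1\ge\dots\ge\lambda_d>0$, and we start all methods at $\zero$. The dimension $d$ may be arbitrarily larger than the number $N$ of i.i.d.\ samples. We use the coordinates
\[
\bu^{(i)}=\sqrt{\lambda_i}\,\langle\bu,\bv_i\rangle,\qquad\text{so that}\qquad\|\bu\|_\bH^2=\sum_i(\bu^{(i)})^2 .
\]
The signal energy in direction $i$ is $s_i=(\bw^{*(i)})^2$. The \emph{risk} of an estimator is $\cE(\hat\bw)=\EE\|\hat\bw-\bw^*\|_\bH^2$, which is twice its expected excess loss.

\begin{definition}[Momentum method]
A momentum method is a strictly lower triangular matrix $\bA\in\mathbb R^{N\times N}$ and a vector $\bh\in\mathbb R^N$, both fixed in advance. It computes
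\[
\bu_t=-\sum_{s<t}A_{ts}\bg_s,\qquad\bg_t=\hat\nabla L(\bu_t)=(\langle\bu_t,\bx_t\rangle-y_t)\bx_t,\qquad\hat\bw=-\sum_{t=1}^Nh_t\bg_t .
\]
\end{definition}
This covers SGD, heavy ball, Nesterov's method and ASGD, with any number of buffers and any predetermined schedule of step sizes, batch sizes, weight decay and averaging. It excludes matrix preconditioning and data-dependent step sizes. By linearity there are polynomials $p_t$ and $\phi$, depending only on $(\bA,\bh)$, such that $\EE\bu_t=p_t(\bH)\bw^*$ and $\EE\hat\bw=\phi(\bH)\bw^*$. We call $p_t$ the \emph{gain} of the $t$-th query.

\begin{definition}[Overshoot]
A momentum method has overshoot at most $K\ge1$ if
\[
\frac1N\sum_{t=1}^Np_t(\lambda)^2\le K^2\qquad\text{for all }\lambda\in(0,1].
\]
\end{definition}
SGD with step sizes in $[0,2]$ has overshoot at most $2$. The ASGD of \citet{li} has overshoot at most $5$ (Lemma~\ref{lem:asgd}).

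\subsection{Assumptions}\label{sec:assumptions}
The first two assumptions are those of \citet{li}.
\begin{assumption}[Fourth moment]\label{as:fourth}
For some $\psi\ge3$ and all PSD $\bB$, $\EE[\bx\bx^\top\bB\bx\bx^\top]\preceq\psi\tr(\bH\bB)\bH$.
\end{assumption}
\begin{assumption}[Noise]\label{as:noise}
$\EE[(y-\langle\bw^*,\bx\rangle)^2\bx\bx^\top]\preceq\sigma^2\bH$.
\end{assumption}
A problem is \emph{Gaussian} if $\bx\sim\mathcal N(\zero,\bH)$ and $y-\langle\bw^*,\bx\rangle\sim\mathcal N(0,\sigma^2)$ independently. Gaussian problems satisfy both assumptions.

We describe a problem by the number of directions and the amount of signal in each dyadic band of the spectrum. A \emph{profile} is a list of integers $n_j\ge1$ and energies $S_j\ge0$, for $0\le j\le J$.
\begin{assumption}[Profile]\label{as:profile}
Some eigenbasis of $\bH$ can be partitioned into sets $I_0,\dots,I_J$ with
\[
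|I_j|\le n_j,\qquad\lambda_i\in[2^{-j-1},2^{-j}]\ \text{ for }i\in I_j,\qquad\sum_{i\in I_j}s_i\le S_j .
\]
Moreover $\sum_jS_j\le b\sigma^2$ for some $b\ge1$.
\end{assumption}
Every problem has a profile, with $n_j=\max\{1,|I_j|\}$. No decay or regularity is imposed on $n_j$ or $S_j$. A bounded signal-to-noise ratio is also assumed in the risk comparisons of \citet{li} and \citet{wu}.

For a given profile, let $\fM$ be the minimax risk of all estimators over the Gaussian problems satisfying Assumption~\ref{as:profile}. Let $\fM_K\ge\fM$ be the same quantity for momentum methods with overshoot at most $K$.

\section{Main Results}
\subsection{The Optimal Risk of Momentum Methods}
We attach three dimensions to band $j$. With $n_{-1}=n_{J+1}=0$, let
\[
\bar n_j=n_{j-1}+n_j+n_{j+1},\quad D_j=\sum_{k\le j}n_k+\sum_{k>j}4^{j-k}n_k,\quad M_j=\sum_{k\le j}2^{(j-k)/2}n_k+\sum_{k>j}4^{j-k}n_k .
\]
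Here $\bar n_j$ counts the directions near band $j$, and $D_j$ is the effective dimension of SGD tuned to fit bands $0,\dots,j$. Both $D_j$ and $M_j$ are nondecreasing in $j$, and
\begin{equation}\label{eq:dims}
\bar n_j\le4D_j,\qquad D_{j+1}\le4D_j,\qquad D_j\le M_j,\qquad2^{j/2}\le M_j .
\end{equation}
With the convention $D_{-1}=0$, define
\begin{gather*}
\Phi(N)=\sum_j\min\Big\{S_j,\ \frac{\sigma^2\bar n_j+S_jD_j}{N}\Big\},\qquad\Upsilon(N)=\sum_{j:\,M_j>N}S_j,\\
\Psi_K(N)=\min_{-1\le k\le J}\Big\{\sum_{j>k}S_j+\frac{\sigma^2}{K^2}\cdot\frac{D_k}{N}\Big\}.
\end{gather*}
We omit the argument when it is $N$.

\begin{theorem}\label{thm:main}
Fix a profile with $\sum_jS_j\le b\sigma^2$, and let $K\ge1$ and $N\ge N_0$. Put $N_-=N/(C\log^{15}N)$ and $\Gamma=\exp(4\sqrt{\log N})$.
\begin{itemize}
\item[(a)] There is a momentum method with overshoot at most $K$ that satisfies, on every problem obeying Assumptions~\ref{as:fourth}, \ref{as:noise} and \ref{as:profile},
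\[
\cE(\hat\bw)\le C\big[\Phi(N_-)+\Psi_K(N_-)+\Upsilon(N_-)\big].
\]
\item[(b)] Conversely, $\fM_K\ge c\big[\Phi(N)+\Psi_K(N)+\Upsilon(\Gamma N)/\Gamma\big]$.
\item[(c)] Over all estimators, $\fM\ge c\,\Phi(N)$.
\end{itemize}
\end{theorem}

The term $\Phi$ is statistical. Each band is either ignored, at cost $S_j$, or learned. Learning it costs label noise in $\bar n_j$ directions only, plus a term $S_jD_j/N$ caused by the unknown eigenvectors. The term $\Upsilon$ measures speed: one pass needs about $M_j$ samples to reach band $j$. The term $\Psi_K$ is the only one that involves the overshoot. At $K=1$ it is the usual trade-off of SGD, in which label noise enters all $D_k$ effective directions.

\begin{remark}[Memory]\label{rem:memory}
Part (a) also holds for a method that stores only $O(1)$ vectors, if $M_j$ is replaced by $M_j'=\sum_{k\le j}2^{j-k}n_k+\sum_{k>j}4^{j-k}n_k$. When $|I_k|=n_k$ for all $k$, we have $M_j'\le2^{j+1}\tr(\bH)$. So, up to logarithms, this version reaches every band that SGD with step size $1/\tr(\bH)$ can fit.
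\end{remark}

We have not optimized the power of the logarithm, but it cannot be zero.
\begin{proposition}\label{prop:log}
For every large $N$ there is a profile with $\sigma=1$, $\Upsilon(N_-)=0$ and $\Phi+\Psi_{\sqrt N}\le C(\log N)/N$, for which $\fM_K\ge c(\log N)^2/N$ for every $K$.
\end{proposition}

\subsection{Implication for Minimax Optimality}
The first corollary bounds what overshoot can gain and how much of it is needed.
\begin{corollary}\label{cor:square}
For every profile, $\Phi\le(4+b)\Psi_1$, $\ \Psi_K\le\Phi+2\sigma\sqrt\Phi/K$, and $\Psi_{\sqrt N}\le3\Phi$.
\end{corollary}
Thus, apart from the speed term, overshoot can at most square the relative risk $\cE/\sigma^2$, and $K=\sqrt N$ always suffices.

\begin{corollary}\label{cor:minimax}
Suppose $M_j\le GD_j$ whenever $S_j>0$, where $G\ge1$. Then
\[
c\,(\Phi+\Psi_K)\le\fM_K\le CG\log^{15}(N)\,(\Phi+\Psi_K),\qquad\fM\le\fM_{\sqrt N}\le CG\log^{15}(N)\,\fM .
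\]
\end{corollary}
For example, $G=O(1)$ for all spectra $\lambda_i\asymp i^{-a}$ with $a<2$, whatever the energies $S_j$. On such profiles, unlimited memory, multiple passes and nonlinear processing gain only logarithmic factors over one pass of momentum.

\section{Comparison with SGD and ASGD}
The next bound holds instance by instance.
\begin{theorem}\label{thm:transfer}
On every Gaussian problem, a momentum method with overshoot at most $K$ satisfies, for all directions $i$ and $l$,
\begin{equation}\label{eq:transfer}
\Var(\hat\bw^{(l)})\ge\frac{\sigma^2\phi(\lambda_i)^2}{(1+K)^2N}\min\Big\{1,\frac{\lambda_l}{\lambda_i}\Big\}^2 .
\end{equation}
Consequently, with $\lambda_0=\infty$,
\[
\cE(\hat\bw)\ge\frac1{16}\min_{0\le k\le d}\Big\{\sum_{i>k}s_i+\frac{\sigma^2}{K^2N}\Big(k+\lambda_k^{-2}\sum_{i>k}\lambda_i^2\Big)\Big\}.
\]
\end{theorem}
For $K=O(1)$, the variance term has the form of the upper bounds of \citet{zou} and \citet{li}. Such a method can move the cutoff $k$ further down the spectrum than SGD can. It cannot lower the order of the variance at a given cutoff. With larger overshoot it can, as the following example shows with no logarithmic loss.

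\begin{theorem}\label{thm:spike}
Let $N$ be even. Consider the Gaussian problem with $\sigma=1$, $\bw^*=N^{-1/4}\be_1$ and $\bH=\diag(1,N^{-1/3},\dots,N^{-1/3})$, where the small eigenvalue has multiplicity $\lceil N^{7/6}\rceil$. For every $K\ge1$, the smallest risk of a momentum method with overshoot at most $K$ is
\[
\Theta\Big(\frac1N+\frac1{K^2\sqrt N}\Big).
\]
It is attained by two heavy-ball steps with signed coefficients,
\begin{equation}\label{eq:twostep}
\bw_1=-K\bar\bg_1,\qquad\hat\bw=\bw_1+K^{-1}\bar\bg_2-(1-K^{-2})\bw_1,
\end{equation}
where $\bar\bg_1$ and $\bar\bg_2$ average $N/2$ stochastic gradients at $\zero$ and at $\bw_1$, respectively.
\end{theorem}
Here SGD and ASGD have risk $\Omega(N^{-1/2})$, which is the order of the zero estimator's risk. Overshoot $N^{1/4}$ gives $O(1/N)$. Speed plays no role, since $\tr(\bH)\asymp N^{5/6}$ and SGD has ample time to fit the top direction. The signal is at the largest eigenvalue and the noise is large, so this regime is the opposite of the one in which ASGD helps.

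\begin{corollary}\label{cor:power}
Let $\sigma=1$, $n_j\asymp2^{j/a}$ and $S_j\asymp n_j^{-r}$ with $a,r>0$, corresponding to $\lambda_i\asymp i^{-a}$ and $\sum_{i>k}s_i\lesssim k^{-r}$. Suppose $d=\sum_jn_j\ge N$.
\begin{itemize}
\item[1.] If $a<1/2$ and $N_e=N/d^{1-2a}\ge1$, then
\[
\fM_K=\tilde\Theta\Big(N^{-\frac r{1+r}}+N_e^{-\min\{1,\frac r{2a}\}}+(K^2N_e)^{-\frac r{r+2a}}\Big),
\]
and $O(1)$ stored vectors suffice. The first two terms give $\fM$.
\item[2.] If $a>1/2$, then $\fM_K=N^{-r\min\{1/(1+r),\,2/a\}+o(1)}$ for every $K\ge1$.
\end{itemize}
\end{corollary}
For $a=1/4$, $r=1/2$ and $d\asymp N$, overshoot improves the rate from $N^{-1/4}$ to the minimax rate $N^{-1/3}$. In case 2 it does not change the exponent. For $a>1$, the ASGD bound of \citet{wan} has $(2a-1)/a^2$ in place of $2/a$.

\section{Proof Sketch}
The lower bounds must cover arbitrary time-varying coefficients, so there is no fixed iteration matrix to diagonalize. The upper bound must suppress label noise, although each gradient brings fresh noise that no other gradient shares.

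\subsection{Proof of the Lower Bound}
In a direction with eigenvalue $\lambda$, the output is a weighted sum of $N$ noisy observations of the target, with a weight vector $\ba(\lambda)$. The resolvent identity links different eigenvalues:
\[
\phi(\mu)-\phi(\lambda)=(\mu/\lambda-1)\,\langle\ba(\lambda),\one-\bp(\mu)\rangle,\qquad\bp=(p_1,\dots,p_N).
\]
If the method learns at $\mu$ and has small variance at $\lambda$, then $\phi(\mu)\approx1$ while $\ba(\lambda)$ and $\phi(\lambda)$ are small. So the gains $\bp(\mu)$ must be large. This gives $\Psi_K$. The term $\Phi$ comes from Assouad's lemma and a Cram\'er--Rao bound along rotations. For $\Upsilon$, the multiplicative noise limits the growth of $\phi$ in the complex plane, and hence how fast $\phi$ can rise from $\phi(0)=0$.

\subsection{Proof of the Upper Bound}
On two different samples, $(\hat\nabla L(K\bv)-\hat\nabla L(\zero))/K$ is an unbiased estimate of $\bH\bv$ with label noise of order $\sigma/K$. This is the only use of overshoot. From such products we build a ridge solver at scale $2^{-j}$, and from the solver a band-pass filter. One application of the filter leaves noise in all $D_j$ directions, in proportion to the energy of its input. Each further application removes the old noise outside the band and adds less new noise. After $O(\log N)$ rounds, the variance is about $(\sigma^2\bar n_j+S_jD_j+\sigma^2D_j/K^2)/N$. We do this for each band that is worth learning.

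\section{Conclusion}
A one-pass momentum method can improve on SGD in two ways: by reaching smaller eigenvalues, and by overshooting. Theorem~\ref{thm:main} quantifies both and shows that no further gain is possible beyond $N^{o(1)}$ factors. The variance cost found by \citet{li} is unavoidable with bounded overshoot, and it decreases as $K^{-2}$. Our method is tuned to the profile, and its logarithmic factors are large. Adaptive tuning, unbounded signal-to-noise ratio, and methods that exploit exactly known gaps in the spectrum are not treated here.

\appendix
\section{Proof of Main Results}
\subsection{Proof of Theorem~\ref{thm:main}}
Let $\ell=\lceil600\log N\rceil$, and let $\Pi_j$ be the projection onto the directions in $I_{j-1}\cup I_j\cup I_{j+1}$. Call a vector \emph{computed} if it is a predetermined linear combination of the gradients seen so far. The first lemma is proved in Appendix~\ref{app:upper}, and the other two in Appendix~\ref{app:lower}.

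\begin{lemma}[Band estimator]\label{lem:band}
Let $m$ be an integer with $C_0\ell^{10}M_j\le m\le N$. There is a function $\chi_j:(0,1]\to[0,1]$, with $\chi_j\ge1-\ell N^{-3}$ on $[2^{-j-1},2^{-j}]$, for which the following holds. Let $\bw$ be computed and $\br=\bw-\bw^*$. Using $2m\ell^2$ new samples one obtains a computed vector $\bz$ such that, conditionally on the past, $\EE\bz=\chi_j(\bH)\br$ and
\[
\EE\|\bz-\chi_j(\bH)\br\|_\bH^2\le\frac{C\ell^9}m\Big[\ell\,\bar n_j\big(\|\br\|_\bH^2+\ell^2\sigma^2\big)+D_j\Big(\|\Pi_j\br\|_\bH^2+\frac{\ell^2\sigma^2}{K^2}\Big)\Big].
\]
If the unconditional mean of $\br$ is $\pi(\bH)\bw^*$ with $|\pi|\le1$ on $(0,1]$, then the new queries have root-mean-square gain at most $K$.
\end{lemma}

\begin{lemma}\label{lem:info}
If $\sum_jS_j\le\sigma^2$, then $\fM\ge c\,\Phi$.
\end{lemma}

\begin{lemma}\label{lem:speed}
If $\sum_jS_j\le\sigma^2$ and $\Upsilon(\Gamma N)>\Phi$, then $\fM_K\ge\Upsilon(\Gamma N)/(144\Gamma)$ for every $K$.
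\end{lemma}

\begin{proof}[Proof of part (a)]
Take $N_-=N/(C_*\ell^{15})$ with $C_*$ a large constant. In this proof $\Phi,\Psi_K,\Upsilon$ are evaluated at $N_-$, and $F$ is their sum. Let $k_*$ attain the minimum in $\Psi_K$, and put
\[
\mathcal J=\{j\le k_*:\ M_j\le N_-,\ \ \sigma^2\bar n_j+S_jD_j<S_jN_-\}.
\]
Each $S_j$ with $j\notin\mathcal J$ appears in full in one of the three terms, so $\sum_{j\notin\mathcal J}S_j\le F$. If $\mathcal J$ is empty, output $\zero$. Otherwise $F\ge\sigma^2/N_-$.

By \eqref{eq:dims}, $|\mathcal J|\le2\log_2N+1\le\ell$. Let $m=\lfloor N/(2\ell^3)\rfloor\ge C_*\ell^{12}N_-/4$. Lemma~\ref{lem:band} then applies to every $j\in\mathcal J$. Start from $\bw=\zero$, and for each $j\in\mathcal J$ in turn replace $\bw$ by $\bw-\bz$. This uses at most $2m\ell^3\le N$ samples. Any remaining samples are queried at $\zero$ and ignored.

At each stage, $\EE\br=-\prod(\bI-\chi_j(\bH))\bw^*$, with the product over the bands processed so far. All factors take values in $[0,1]$. Hence the overshoot is at most $K$, and the final squared bias is at most $\sum_{j\notin\mathcal J}S_j+\ell^2N^{-6}b\sigma^2\le CF$.

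Let $V=\EE\|\br-\EE\br\|_\bH^2$, and let $\bar S_j=S_{j-1}+S_j+S_{j+1}$ with $S_{-1}=S_{J+1}=0$. Then $\EE\|\br\|_\bH^2\le b\sigma^2+V$ and $\EE\|\Pi_j\br\|_\bH^2\le\bar S_j+V$. Also $\bar n_j\le4D_j\le4N_-$ for $j\in\mathcal J$. So for large $C_*$, processing band $j$ changes $V$ to at most
\[
\Big(1+\frac1\ell\Big)V+\frac1{N_-}\Big[\sigma^2\bar n_j+D_j\bar S_j+\frac{\sigma^2D_j}{\ell K^2}\Big].
\]
The final $V$ is at most $e$ times the sum of the additive terms over $j\in\mathcal J$. The first of these sums to at most $\Phi$. The third sums to at most $\sigma^2D_{k_*}/(K^2N_-)\le\Psi_K$. For the second, $|k-j|\le1$ implies $D_jS_k/N_-\le\min\{S_k,4S_kD_k/N_-\}$, so it sums to at most $12\Phi$.
\end{proof}

\begin{proof}[Proof of parts (b) and (c)]
Replacing $S_j$ by $S_j/b$ shrinks the class and lowers each of $\Phi,\Psi_K,\Upsilon$ by a factor of at most $b$. So we may take $b=1$. Part (c) is then Lemma~\ref{lem:info}.

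Define the \emph{reference problem} as a Gaussian problem in which the eigenvalue $2^{-j}$ has multiplicity $n_j$ and carries energy $S_j$. On it, $k+\lambda_k^{-2}\sum_{i>k}\lambda_i^2=D_j$ for every $k\in I_j$. Theorem~\ref{thm:transfer} therefore gives $\fM_K\ge\Psi_K/16$. Part (b) follows from this, $\fM_K\ge\fM\ge c\Phi$, and Lemma~\ref{lem:speed}.
\end{proof}

\subsection{Proof of the Corollaries}
\begin{proof}[Proof of Corollary~\ref{cor:square}]
For every $k$ we have $\sum_{j\le k}\bar n_j\le4D_k$ and $\sum_{j\le k}S_jD_j\le b\sigma^2D_k$. This gives the first claim.

For $t\in(0,1]$, let $k\ge-1$ be the last index with $D_k\le tN$. Each band $j>k$ contributes at least $tS_j$ to $\Phi$, so $\Psi_K\le\Phi/t+\sigma^2t/K^2$. Taking $t=\min\{1,K\sqrt\Phi/\sigma\}$ gives the second claim (the case $\Phi=0$ is trivial). Finally, either $\Phi=\sum_jS_j\ge\Psi_K$, or $\Phi\ge\sigma^2/N$. In the latter case the second claim gives the third.
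\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
If $S_j>0$ and $M_j>N_-$, then $D_j>N_-/G$. Hence $\Upsilon(N_-)\le G\Phi(N_-)$. Replacing $N$ by $N_-$ raises $\Phi$ and $\Psi_K$ by a factor of at most $N/N_-$. Now apply Theorem~\ref{thm:main} and Corollary~\ref{cor:square}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:power}]
For $a<1/2$, summing geometric series gives $M_j'\asymp M_j\asymp D_j\asymp n_j^{2a}d^{1-2a}$. Therefore
\[
\Phi\asymp\sum_j\min\{n_j^{-r},n_j/N\}+\sum_jn_j^{-r}\min\{1,n_j^{2a}/N_e\}.
\]
Since $N_e^{1/(2a)}\le d$, these sums give the first two terms. Balancing $n^{-r}$ against $n^{2a}/(K^2N_e)$ gives the third. If the balancing point exceeds $d$, then both $\Psi_K$ and the third term are $O(d^{-r})$, which is negligible. Apply Corollary~\ref{cor:minimax} and Remark~\ref{rem:memory}.

For $a>1/2$ we have $D_j\asymp n_j$, so $\Psi_K\le\Psi_1\asymp\Phi\asymp N^{-r/(1+r)}$. Up to a factor $j+1$, we also have $M_j\asymp n_j^{\max\{1,a/2\}}$. The speed terms in Theorem~\ref{thm:main} are thus negligible for $a\le2$, and both equal $N^{-2r/a+o(1)}$ for $a>2$.
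\end{proof}

\section{Properties of Momentum Methods}
\subsection{Dynamics within an Eigen-subspace}
Since $\bA$ is nilpotent, the following are polynomials in $\lambda$:
\[
\bT(\lambda)=\lambda\bA(\bI+\lambda\bA)^{-1},\qquad\ba(\lambda)^\top=\lambda\bh^\top(\bI+\lambda\bA)^{-1}.
\]
\begin{lemma}\label{lem:rep}
We have $\bp(\lambda)=\bT(\lambda)\one$, $\phi(\lambda)=\langle\ba(\lambda),\one\rangle$, and
\begin{equation}\label{eq:id}
\phi(\mu)-\phi(\lambda)=(\mu/\lambda-1)\langle\ba(\lambda),\one-\bp(\mu)\rangle .
\end{equation}
On a Gaussian problem, the numbers $\nu_t=\sigma^2+\EE\|\bu_t-\bw^*\|_\bH^2$ satisfy
\begin{gather}
\cE(\hat\bw)=\sum_is_i(1-\phi(\lambda_i))^2+\sum_i\Var(\hat\bw^{(i)}),\qquad\Var(\hat\bw^{(i)})\ge\sum_ta_t(\lambda_i)^2\nu_t\ge\frac{\sigma^2\phi(\lambda_i)^2}N,\label{eq:risk}\\
\nu_t\ge\sum_is_i(1-p_t(\lambda_i))^2+\sum_i\sum_sT_{ts}(\lambda_i)^2\nu_s .\label{eq:nu}
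\end{gather}
\end{lemma}
\begin{proof}
Fix a direction $i$, and write $\lambda=\lambda_i$, $w=\bw^{*(i)}$ and $u_t=\bu_t^{(i)}$. Then $\bg_t^{(i)}=\lambda(u_t-w-\xi_t)$, where the $\xi_t$ are martingale differences. The vector $u=(u_t)$ solves $u=\lambda\bA(w\one+\bxi-u)$. Hence
\[
u=\bT(\lambda)(w\one+\bxi),\qquad\hat\bw^{(i)}=\langle\ba(\lambda),w\one+\bxi\rangle .
\]
Taking means identifies $\bp$ and $\phi$. Identity \eqref{eq:id} follows from $(\bI+\mu\bA)^{-1}\one=\one-\bp(\mu)$ and
\[
\mu(\bI+\mu\bA)^{-1}-\lambda(\bI+\lambda\bA)^{-1}=(\mu-\lambda)(\bI+\lambda\bA)^{-1}(\bI+\mu\bA)^{-1}.
\]
For Gaussian data and $\br=\bu_t-\bw^*$, the conditional covariance of $\bg_t$ is $(\sigma^2+\|\br\|_\bH^2)\bH+\bH\br\br^\top\bH$. So $\EE\xi_t^2\ge\nu_t$. The $\xi_t$ are uncorrelated, which gives \eqref{eq:risk} and \eqref{eq:nu}. The last inequality in \eqref{eq:risk} is Cauchy--Schwarz.
\end{proof}

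\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
Let $x=\lambda_i/\lambda_l$. By \eqref{eq:id},
\[
\phi(\lambda_i)=\langle\ba(\lambda_l),\,x\one+(1-x)\bp(\lambda_i)\rangle .
\]
The second vector has Euclidean norm at most $\sqrt N(1+K)\max\{1,x\}$. Since $\Var(\hat\bw^{(l)})\ge\sigma^2\|\ba(\lambda_l)\|_2^2$, Cauchy--Schwarz gives \eqref{eq:transfer}.

Let $k$ be the last index with $\phi(\lambda_k)\ge1/2$, or $k=0$ if there is none. The squared bias is at least $\frac14\sum_{i>k}s_i$. If $k\ge1$, sum \eqref{eq:transfer} over $l$ with $i=k$, and use $1+K\le2K$.
\end{proof}

\subsection{Overshoot of ASGD}
ASGD can be written as
\[
\bw_{t+1}=\bu_t-\delta\bg_t,\qquad\bu_{t+1}=\bu_t+\beta(\bu_t-\bw_t)-q\bg_t,\qquad\bu_0=\bw_0=\zero .
\]
Our $\beta$ is the parameter that \citet{li} call $c$. When $\lambda_1=1$, their tuning gives $\delta\le1$ and $\delta\le q\le(1+\beta)\delta$. Heavy ball is the case $\delta=0$.
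\begin{lemma}\label{lem:asgd}
If $0\le\beta<1$, $0\le\delta\le1$ and $0<q-\beta\delta\le1$, then $|p_t(\lambda)|\le5$ for all $t$ and all $\lambda\in(0,1]$.
\end{lemma}
\begin{proof}
Put $e_t=1-p_t(\lambda)$, $\beta'=\beta(1-\delta\lambda)$ and $\eta=(q-\beta\delta)\lambda$. Then $e_0=1$, $e_1=1-q\lambda$, and $e_{t+1}=(1+\beta'-\eta)e_t-\beta'e_{t-1}$. Let $\tilde e_t$ solve the same recursion from $\tilde e_{-1}=\tilde e_0=1$. The quantity
\[
\tfrac{1+\beta'}2(\tilde e_{t+1}-\tilde e_t)^2+\eta\,\tilde e_{t+1}\tilde e_t
\]
starts at $\eta$ and decreases at step $t$ by $\frac{1-\beta'}2(\tilde e_{t+1}-\tilde e_{t-1})^2$. It is at least $\eta\tilde e_t^2/2$ because $\eta\le1$. So $|\tilde e_t|\le\sqrt2$.

The characteristic roots satisfy $|x_1|\le\sqrt{\beta'}$ and $|x_2|\le1$. Hence
\[
|e_t-\tilde e_t|=\beta\delta\lambda\Big|\sum_{k<t}x_1^kx_2^{t-1-k}\Big|\le\frac{2\beta\delta\lambda}{1-\beta'}\le2,
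\]
and $|p_t|\le3+\sqrt2$.
\end{proof}

\section{Risk Upper Bound}\label{app:upper}
We prove Lemma~\ref{lem:band}. Fix $j$ and $m$ as in that lemma, and put
\[
\kappa=2^{-j},\qquad\omega(\lambda)=\min\{1,\lambda/\kappa\},\qquad\alpha=\frac K{22\ell},\qquad\tau_\iota^2=(\iota+\alpha^{-2})\sigma^2\quad(\iota=0,1).
\]
Note that $\sum_i\omega(\lambda_i)^2\le D_j\le N$.

We say that $\br$ has \emph{index} $\iota\in\{0,1\}$ if $\br=\bv-\iota\bw^*$ with $\bv$ computed. The method stores $\bv$, and linear operations on $\br$ are carried out on the pair $(\bv,\iota)$. Using two new samples, define
\[
\mathsf G(\br)=\alpha^{-1}\hat\nabla L(\alpha\bv)+(\iota-\alpha^{-1})\hat\nabla L(\zero).
\]
Its conditional mean is $\bH\br$. By Assumptions~\ref{as:fourth} and \ref{as:noise}, the covariance of $\hat\nabla L(\bu)$ is at most $2(\psi\|\bu-\bw^*\|_\bH^2+\sigma^2)\bH$. Also $\alpha^{-1}(\alpha\bv-\bw^*)=\br+(\iota-\alpha^{-1})\bw^*$ and $\|\bw^*\|_\bH^2\le b\sigma^2$. Therefore
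\begin{equation}\label{eq:gadget}
\mathsf G(\br)^{(i)}=\lambda_i(\br^{(i)}+\xi^{(i)}),\qquad\EE[\xi^{(i)}\mid\text{past}]=0,\qquad\EE[(\xi^{(i)})^2\mid\text{past}]\le C(\|\br\|_\bH^2+\tau_\iota^2).
\end{equation}
Below, each subroutine uses new samples, and its moments are conditional on everything that precedes it.

\subsection{A One-Pass Ridge Solver}
\begin{lemma}\label{lem:ridge}
There is a function $f$ with $0.98\frac\lambda{\lambda+\kappa}\le f(\lambda)\le\frac\lambda{\lambda+\kappa}$ on $(0,1]$, and a subroutine $\mathsf R$ using $2m$ samples, with the following properties. If $\br$ has index $\iota$, then $\mathsf R(\br)$ has index $0$, and
\[
\EE\,\mathsf R(\br)=f(\bH)\br,\qquad\Var(\mathsf R(\br)^{(i)})\le\frac{C\ell^4}m\,\omega(\lambda_i)^2(\|\br\|_\bH^2+\tau_\iota^2).
\]
If the unconditional mean of $\br$ is $\pi(\bH)\bw^*$ with $|\pi|\le1$, then the queries of $\mathsf R$ have root-mean-square gain at most $K$.
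\end{lemma}
\begin{proof}
Let $\theta=2-1/\ell$ and $\rho=1-\ell/m$. Define
\[
\Lambda(\zeta)=\gamma\big((1-\zeta)^{-\theta}-1\big)=\sum_{t\ge1}\gamma_t\zeta^t,
\]
with $\gamma>0$ chosen so that $\Lambda(\rho)=1/\kappa$. Since $m^{1/\ell}\le e$ and $1/\kappa\le M_j^2$,
\begin{equation}\label{eq:gamma}
\gamma\le2\kappa^{-1}(\ell/m)^\theta\le2e\,\ell^2M_j^2/m^2\le1/2 .
\end{equation}
The subroutine computes
\[
\br_t=\br-\sum_{s<t}\gamma_{t-s}\mathsf G(\br_s)\quad(0\le t<m),\qquad\mathsf R(\br)=0.99(1-\rho)\sum_{t<m}\rho^t(\br-\br_t).
\]
Each $\br_t$ has index $\iota$, and the output has index $0$. In a direction $i$ with eigenvalue $\lambda$, \eqref{eq:gadget} gives
\begin{equation}\label{eq:conv}
\br^{(i)}-\br_t^{(i)}=\sum_{s<t}T_{t-s}(\br^{(i)}+\xi_s^{(i)}),\qquad T(\zeta)=\sum_{t\ge1}T_t\zeta^t=\frac{\lambda\Lambda(\zeta)}{1+\lambda\Lambda(\zeta)} .
\end{equation}

\emph{Step 1: the transfer function.} For $|\zeta|<1$, the number $u=(1-\zeta)^{-\theta}$ satisfies $|u|\ge1/4$ and $|\arg u|\le\theta\pi/2$. Projecting onto the bisector of $1$ and $u$ gives
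\[
|1+\lambda\Lambda|=|(1-\gamma\lambda)+\gamma\lambda u|\ge\cos\Big(\frac{\theta\pi}4\Big)\Big(\frac12+\gamma\lambda|u|\Big)\ge\frac1{2\ell}\Big(\frac12+\gamma\lambda|u|\Big).
\]
Since $|\lambda\Lambda|\le5\gamma\lambda|u|$, the function $T$ is analytic in the unit disk and $|T|\le20\ell\min\{1,\gamma\lambda|u|\}$. In particular, convolution with $(T_t)$ has Euclidean operator norm at most $20\ell$, so
\begin{equation}\label{eq:step}
\sum_{t<m}\Big(1-\sum_{s<t}T_{t-s}\Big)^2\le(21\ell)^2m .
\end{equation}
The nonzero queries are $\alpha(\br_t+\iota\bw^*)$. By \eqref{eq:step}, their root-mean-square gain is at most $\alpha(21\ell+1)\le K$.

On the circle $\zeta=(1-1/m)e^{\mathrm i\vartheta}$ with $|\vartheta|\le\pi$, we have $|1-\zeta|\ge c(1+m|\vartheta|)/m$. With \eqref{eq:gamma} this yields
\begin{equation}\label{eq:circle}
|T(\zeta)|\le C\ell^3\min\{1,\ x(1+m|\vartheta|)^{-\theta}\},\qquad x=\lambda/\kappa .
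\end{equation}

\emph{Step 2: stability.} Parseval's identity on this circle gives
\[
\sum_{t<m}T_t^2\le\frac{C\ell^6}m\int_0^\infty\min\{1,x(1+s)^{-\theta}\}^2\,ds\le\frac{C\ell^6}m\min\{x^{1/\theta},x^2\}.
\]
For $x\ge1$ we have $x^{1/\theta}\le e\sqrt x$, because $x\le N^2$ and $1/\theta-1/2\le1/(2\ell)$. So the sum of the left side over all directions is at most $C\ell^6M_j/m$.

Let $\Sigma=\sum_{t<m}(\EE\|\br_t\|_\bH^2+\tau_\iota^2)$, which is finite. By \eqref{eq:gadget}, \eqref{eq:conv} and \eqref{eq:step},
\[
\Sigma\le m\tau_\iota^2+(21\ell)^2m\|\br\|_\bH^2+\frac{C\ell^6M_j}m\,\Sigma .
\]
The last coefficient is at most $1/2$. Hence $\Sigma\le C\ell^2m(\|\br\|_\bH^2+\tau_\iota^2)$.

\emph{Step 3: the output.} By \eqref{eq:conv}, $\mathsf R(\br)^{(i)}=\sum_{s<m}a_s(\br^{(i)}+\xi_s^{(i)})$, where
\[
a_s=0.99(1-\rho)\rho^s\sum_{t<m-s}T_t\rho^t .
\]
The full series equals $T(\rho)=\lambda/(\lambda+\kappa)$. Cauchy's estimate and \eqref{eq:circle} give $|T_t|\le C\ell^3\omega(\lambda)(1-1/m)^{-t}$. Also $\rho/(1-1/m)\le1-(\ell-1)/m$. Therefore
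\[
\rho^s\sum_{t\ge m-s}|T_t|\rho^t\le C\ell^3\omega(\lambda)\,m\,e^{-\ell}\le N^{-2}\frac\lambda{\lambda+\kappa}.
\]
Thus $a_s=0.99(1-\rho)(\rho^s+\epsilon_s)\frac\lambda{\lambda+\kappa}$ with $|\epsilon_s|\le N^{-2}$. It follows that $f=\sum_sa_s$ lies in the stated range, and that $|a_s|\le2\ell\omega(\lambda)/m$. The variance is at most $C\Sigma\max_sa_s^2$, which is the stated bound.
\end{proof}

For Remark~\ref{rem:memory}, take $\theta=1$ and replace $M_j$ by $M_j'$. Then $\gamma\le2\ell M_j'/m\le1/2$. Step 1 is unchanged, and in Step 2 the terms $\min\{x,x^2\}$ sum to at most $M_j'$. The recursion becomes $\br_{t+1}=\br_t-\gamma\mathsf G(\br_t)$. This recursion and all the others in the method store $O(1)$ vectors.

\subsection{A Band-Pass Filter}
\begin{lemma}\label{lem:filter}
There is a function $q:(0,1]\to[0,1]$ with $q\ge1-N^{-3}$ on $[\kappa/2,\kappa]$ and $q\le N^{-3}$ outside $(\kappa/4,2\kappa)$. There is also a subroutine $\mathsf Q$, making $\ell$ calls to $\mathsf R$, with the following properties. If $\br$ has index $\iota$, then $\mathsf Q(\br)$ has index $0$, and
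\[
\EE\,\mathsf Q(\br)=q(\bH)\br,\qquad\Var(\mathsf Q(\br)^{(i)})\le\varepsilon\,\omega(\lambda_i)^2(\|\br\|_\bH^2+\tau_\iota^2),\qquad\varepsilon=\frac{C\ell^9}m .
\]
The gain bound of Lemma~\ref{lem:ridge} holds for $\mathsf Q$ as well.
\end{lemma}
\begin{proof}
Let $B(x)$ be the probability that a $\mathrm{Binomial}(\ell,x)$ variable lies in $[0.26\ell,0.58\ell]$. This is a polynomial of degree at most $\ell$ that maps $[0,1]$ into $[0,1]$, and $B(0)=0$. Put $q=B\circ f$. We have $f\in[0.32,0.5]$ on $[\kappa/2,\kappa]$, $f\le0.2$ for $\lambda\le\kappa/4$, and $f\ge0.65$ for $\lambda\ge2\kappa$. Hoeffding's inequality gives the bounds on $q$, since $2\exp(-2\cdot0.06^2\,\ell)\le N^{-3}$.

Let $\mathsf T_k$ and $\mathsf U_k$ be the Chebyshev polynomials of the first and second kind. Expand $B(x)=\sum_{k\le\ell}\beta_k\mathsf T_k(1-2x)$, where $|\beta_k|\le2$. Define
\[
\bz_0=\br,\quad\bz_1=\bz_0-2\mathsf R(\bz_0),\quad\bz_{k+1}=2\bz_k-4\mathsf R(\bz_k)-\bz_{k-1},\qquad\mathsf Q(\br)=\sum_{k\le\ell}\beta_k\bz_k .
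\]
Every $\bz_k$ has index $\iota$. The output has index $0$, because $\sum_k\beta_k=B(0)=0$.

Put $\mathbf X=\bI-2f(\bH)$, whose eigenvalues lie in $[-1,1]$. The errors $\bet_k=\mathsf R(\bz_k)-f(\bH)\bz_k$ are martingale differences, and for $k\ge1$
\[
\bz_k=\mathsf T_k(\mathbf X)\br-2\mathsf U_{k-1}(\mathbf X)\bet_0-4\sum_{1\le s<k}\mathsf U_{k-1-s}(\mathbf X)\bet_s .
\]
On $[-1,1]$ we have $|\mathsf T_k|\le1$ and $|\mathsf U_k|\le k+1$. The first bound shows that each input to $\mathsf R$ meets the hypothesis of the gain bound whenever $\br$ does. With Lemma~\ref{lem:ridge}, the two bounds also show that $E_k=\EE\|\bz_k\|_\bH^2+\tau_\iota^2$ satisfies
\[
E_k\le E_0+\frac{C\ell^7D_j}m\max_{s<k}E_s .
\]
Hence $E_k\le2E_0$ by induction. In $\mathsf Q(\br)$, each $\bet_s$ is multiplied by a function of $\bH$ bounded by $8\ell^2$. Summing the $\ell$ variances proves the lemma.
\end{proof}

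\subsection{Proof of Lemma~\ref{lem:band}}
Starting afresh from $\bz_0=\br$, which has index $1$, set $\bz_{k+1}=\mathsf Q(\bz_k)$. Take $\bz=\bz_\ell$ and $\chi_j=q^\ell$. The claims on the sample count, the mean and the gains follow from Lemma~\ref{lem:filter}. It remains to bound $W_\ell$, where
\[
W_k=\EE\|\bz_k-q(\bH)^k\br\|_\bH^2 .
\]
Put $E_0=\|\br\|_\bH^2+\tau_1^2$. For $k\ge1$ the vector $\bz_k$ has index $0$, and we put $E_k=\EE\|\bz_k\|_\bH^2+\tau_0^2$. The martingale differences $\bet_k=\bz_{k+1}-q(\bH)\bz_k$ satisfy $\EE(\bet_k^{(i)})^2\le\varepsilon\,\omega(\lambda_i)^2E_k$. Our condition on $m$ gives $\varepsilon D_j\le1/\ell$. So $E_{k+1}\le(1+1/\ell)E_k$, and $E_k\le3E_0$ for $k\le\ell$.

We have $W_k=\sum_{s<k}\EE\|q(\bH)^{k-1-s}\bet_s\|_\bH^2$. Every term except the last passes through the filter at least once. Directions outside $I_{j-1}\cup I_j\cup I_{j+1}$ have $q(\lambda_i)\le N^{-3}$, so
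\[
\sum_iq(\lambda_i)^2\omega(\lambda_i)^2\le\bar n_j+N^{-6}D_j\le2\bar n_j .
\]
Therefore $W_k\le6\ell\varepsilon\bar n_jE_0+\varepsilon D_jE_{k-1}$. For $k\ge2$ we also have
\[
E_{k-1}\le\|\Pi_j\br\|_\bH^2+N^{-6}E_0+W_{k-1}+\tau_0^2 .
\]
Combining these two bounds,
\[
W_k\le\Delta+\tfrac12W_{k-1},\qquad\Delta=7\ell\varepsilon\bar n_jE_0+\varepsilon D_j(\|\Pi_j\br\|_\bH^2+\tau_0^2).
\]
Since $W_1\le\varepsilon NE_0$, we obtain $W_\ell\le2\Delta+2^{1-\ell}\varepsilon NE_0\le3\Delta$. Substituting $\tau_1^2\le C\ell^2\sigma^2$ and $\tau_0^2=(22\ell\sigma/K)^2$ completes the proof. \qed

\section{Risk Lower Bounds}\label{app:lower}
\subsection{Proof of Lemma~\ref{lem:info}}
We have $\Phi\le\Phi_1+\Phi_2$, where
\[
\Phi_1=\sum_j\min\{S_j,\sigma^2\bar n_j/N\},\qquad\Phi_2=\sum_jS_j\min\{1,D_j/N\}.
\]
It suffices to show that $\fM\ge c\Phi_1$ and $\fM\ge(\Phi_2-2\Phi_1)/8$.

\emph{Step 1: label noise.} Put $S_{-1}=S_{J+1}=0$ and fix a parity. For each $j\in\{-1,\dots,J\}$ of that parity, give $\bH$ the eigenvalue $2^{-j-1}$ with multiplicity $n_j+n_{j+1}$. This eigenvalue is the common endpoint of bands $j$ and $j+1$. Any component of $\bw^*$ in this eigenspace with energy at most $S_j^+=\max\{S_j,S_{j+1}\}$ is allowed. Indeed, we can align one basis vector with it and assign that vector to the band with the larger budget.

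In each such eigenspace, let the coordinates $\bw^{*(i)}$ be independent uniform signs times $\beta_j$, where $\beta_j^2=\min\{S_j^+/(n_j+n_{j+1}),\sigma^2/N\}$. Flipping one sign changes the law of the sample by Kullback--Leibler divergence $2N\beta_j^2/\sigma^2\le2$. So any estimator gets each sign wrong with probability at least $e^{-2}/4$; this is Assouad's argument \citep[Chapter 2]{tsybakov}. Averaging over the two parities,
\[
\fM\ge c\sum_{j=-1}^J\min\{S_j^+,\ \sigma^2(n_j+n_{j+1})/N\}\ge c\,\Phi_1/2 .
\]

\emph{Step 2: unknown eigenvectors.} Let $\bH$ be diagonal with the spectrum of the reference problem. In each band with $S_j\ge\sigma^2/N$, put all the energy $S_j$ on one coordinate. Let $\mathcal B$ be the set of these coordinates, and set all other entries of $\bw^*$ to zero. Then $|\mathcal B|\sigma^2/N\le\Phi_1$, and the omitted bands contribute at most $\Phi_1$ to $\Phi_2$. In this step, subscripts denote ordinary coordinates.

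Take any estimator $\hat\bw$ with finite worst-case risk, and average it over Haar measure on the orthogonal group:
\[
\bar\bw=\int\bU^\top\hat\bw\big((\bU\bx_t,y_t)_{t\le N}\big)\,d\bU .
\]
The class is invariant under rotations. By Jensen's inequality, the risk of $\bar\bw$ on our problem is at most the worst-case risk of $\hat\bw$. If $\mathbf m=\EE\bar\bw$ on our problem, then $\bar\bw$ has mean $\bU\mathbf m$ on the problem $(\bU\bH\bU^\top,\bU\bw^*)$.

Let $\mathcal B_+=\{i\in\mathcal B:m_i/w_i^*\ge1/2\}$. For $i\in\mathcal B_+$ in band $j$ and any coordinate $l$, put
\[
P_{il}=\frac{\min\{1,\lambda_l/\lambda_i\}^2}{\max\{N,D_j\}},\qquad t_l=\sum_{i\in\mathcal B_+}P_{il}s_i\le\frac{\sigma^2}N .
\]
Then $\sum_lP_{il}=\min\{1,D_j/N\}$ and $NP_{il}(\lambda_i-\lambda_l)^2\le\lambda_l^2$.

Fix $l\notin\mathcal B$ with $t_l>0$. Rotate the problem by $\exp(\vartheta\mathbf E)$, where
\[
\mathbf E=\sum_{i\in\mathcal B_+}\gamma_i(\be_l\be_i^\top-\be_i\be_l^\top),\qquad\gamma_i=P_{il}\lambda_iw_i^* .
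\]
At $\vartheta=0$, the mean of $\bar w_l$ has derivative $\sum_i\gamma_im_i\ge t_l/2$. The parameters have derivatives $\dot\bH=\sum_i\gamma_i(\lambda_i-\lambda_l)(\be_l\be_i^\top+\be_i\be_l^\top)$ and $\dot\bw^*=t_l\be_l$. So the Fisher information is
\[
\frac N2\tr\big((\bH^{-1}\dot\bH)^2\big)+\frac{N\|\dot\bw^*\|_\bH^2}{\sigma^2}=N\sum_i\frac{P_{il}^2s_i(\lambda_i-\lambda_l)^2}{\lambda_l}+\frac{N\lambda_lt_l^2}{\sigma^2}\le2\lambda_lt_l .
\]
This is a smooth nondegenerate Gaussian family and $\bar w_l$ has finite variance. The Cram\'er--Rao inequality therefore gives $\lambda_l\Var(\bar w_l)\ge t_l/8$. Adding the squared bias on $\mathcal B\setminus\mathcal B_+$,
\[
\cE(\bar\bw)\ge\frac14\sum_{i\in\mathcal B\setminus\mathcal B_+}s_i+\frac18\Big(\sum_lt_l-\frac{|\mathcal B|\sigma^2}N\Big)\ge\frac{\Phi_2-2\Phi_1}8 .\tag*{\qed}
\]

\subsection{Proof of Lemma~\ref{lem:speed}}
Fix a momentum method. We may assume its worst-case risk is at most $\sigma^2$, since $\Upsilon\le\sigma^2$. Every $\lambda\in[2^{-J-1},1]$ is an eigenvalue of some Gaussian problem in the class. So \eqref{eq:risk} gives
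\begin{equation}\label{eq:real}
|\phi(\lambda)|\le\sqrt N\qquad\text{on }[2^{-J-1},1].
\end{equation}

\emph{Step 1: a crowded band.} Let $j$ be the first band with $M_j>\Gamma N$. Then $D_j<N$, since otherwise $\Upsilon(\Gamma N)\le\Phi$. By minimality and \eqref{eq:dims}, $j+1\le C\log N$. So for $N\ge N_0$, some $k\le j$ satisfies
\[
2^{(j-k)/2}n_k\ge(\Gamma-1)N/(j+1)\ge\sqrt\Gamma\,N .
\]
Put $\lambda=2^{-k}$ and $m=N/n_k$. Then $m\ge1$ and $2^{-j}\le\lambda/(\Gamma m^2)$.

\emph{Step 2: growth in the complex plane.} On the reference problem, let $\mathbf W=\diag(\sqrt{\nu_t})$ and $\tilde\bT=\mathbf W^{-1}\bT(\lambda)\mathbf W$. By \eqref{eq:nu}, each row of $\tilde\bT$ has squared norm at most $1/n_k$. So $\|\tilde\bT\|_F^2\le m$. By \eqref{eq:risk}, $\|\mathbf W\ba(\lambda)\|_2^2\le\sigma^2/n_k$. Also $\|\mathbf W^{-1}\one\|_2^2\le N/\sigma^2$.

Since $\bI+z\bA=(\bI+(z/\lambda-1)\bT(\lambda))(\bI+\lambda\bA)$, for all complex $z$ we have
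\[
\phi(z)=\frac z\lambda\,(\mathbf W\ba(\lambda))^\top\big(\bI+(z/\lambda-1)\tilde\bT\big)^{-1}\mathbf W^{-1}\one .
\]
Lemma~\ref{lem:carleman} now gives $|\phi(z)|\le2\sqrt m\,e^{(1+9m)/2}\le e^{6m}$ for $|z|\le2\lambda$.

\emph{Step 3: a bound near zero.} Let $\varrho=(\lambda-2^{-j})/2\ge\lambda/4$ and $z(\zeta)=2^{-j}-\varrho(\zeta-1)^2/(2\zeta)$. This map sends $|\zeta|=1$ onto $[2^{-j},\lambda]$, and $|\zeta|=2$ into $\{|z|\le2\lambda\}$. By \eqref{eq:real}, Step 2 and Hadamard's three-circles theorem,
\[
|\phi(z(\zeta))|\le\sqrt N\exp(6m\log_2|\zeta|)\qquad(1\le|\zeta|\le2).
\]
Let $\mu=\lambda/(100m^2)$, so that $\mu\ge(\Gamma/100)2^{-j}\ge2^{1-j}$. Any $z$ with $|z|\le\mu$ equals $z(\zeta)$ for some $|\zeta|\ge1$, and
\[
\log|\zeta|\le\frac{|\zeta-1|}{\sqrt{|\zeta|}}\le\sqrt{4\mu/\varrho}\le\frac{0.4}m .
\]
Hence $|1-\phi(z)|\le34\sqrt N$ on $|z|\le\mu$.

\emph{Step 4: the bias.} Let $j'\ge j$, $\kappa=2^{-j'}$ and $p=\lceil\sqrt{\log N}\rceil$. Let $P$ be the Taylor polynomial of degree $p$ of $1-\phi$ at $0$. Then $P(0)=1$. By Cauchy's estimates, $|1-\phi-P|\le34\sqrt N(100/\Gamma)^p$ on $[0,\kappa]$.

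The affine map from $[\kappa/2,\kappa]$ onto $[-1,1]$ sends $0$ to $-3$. By the extremal property of Chebyshev polynomials, $\max_{[\kappa/2,\kappa]}|P|\ge1/\mathsf T_p(3)\ge6^{-p}$. For $N\ge N_0$ we have $(\Gamma/600)^p\ge68\sqrt N$, so
\[
\max_{[\kappa/2,\kappa]}|1-\phi|\ge6^{-p}/2 .
\]
For every $j'\ge j$, place the eigenvalues and the energy $S_{j'}$ of band $j'$ at a maximizer. On this problem the squared bias is at least $36^{-p}\,\Upsilon(\Gamma N)/4\ge\Upsilon(\Gamma N)/(144\Gamma)$. \qed

\section{Proof for the Examples}
\subsection{Proof of Theorem~\ref{thm:spike}}
Note that $\sum_{i>1}\lambda_i^2\asymp\sqrt N$. If $\phi(1)<1/2$, the squared bias is at least $N^{-1/2}/4$. Otherwise \eqref{eq:risk} gives variance at least $1/(4N)$ in the first direction, and \eqref{eq:transfer} gives total variance at least $N^{-1/2}/(16K^2)$ in the others. This proves the lower bound.

The gains of \eqref{eq:twostep} are $0$ and $K\lambda$, so its overshoot is at most $K$. Since $\bH\bw^*=\bw^*$, we can write $\bar\bg_1=-\bw^*-\bxi_1$ and $\bar\bg_2=\bH(\bw_1-\bw^*)+\bxi_2$, where $\bxi_1,\bxi_2$ are martingale differences. Then
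\[
\hat\bw-\bw^*=(\bH+K^{-1}\bI)\bxi_1+K^{-1}\bxi_2 .
\]
The covariance of $\bxi_1$ is at most $C\bH/N$. So the first term has risk at most
\[
\frac CN\Big(1+\sqrt N\,(N^{-1/3}+K^{-1})^2\Big)\le C\Big(\frac1N+\frac1{K^2\sqrt N}\Big).
\]
Next, $\bw_1=K(\bw^*+\bxi_1)$ gives $\EE\|\bw_1-\bw^*\|_\bH^2\le CK^2N^{-1/2}$. So the second term has risk at most
\[
\frac{C\tr(\bH^2)}{K^2N}\big(1+K^2N^{-1/2}\big)\le C\Big(\frac1{K^2\sqrt N}+\frac1N\Big).\tag*{\qed}
\]

\subsection{Proof of Proposition~\ref{prop:log}}
Let $R=\lfloor\frac1{16}\log_2N\rfloor$ and $J=4R$. For integers $R/2\le k<R$, set $S_{4k}=16^{-k}$ and $n_{4k+2}=16^k$. Set all other $S_j$ to $0$ and all other $n_j$ to $1$. Then $\bar n_{4k}=3$, $D_{4k}\le C16^k$, and $M_j\le CN^{3/8}$ for all $j$. So $\Upsilon(N_-)=0$ and $\Phi\le CR/N$. Corollary~\ref{cor:square} gives the same bound for $\Psi_{\sqrt N}$.

Consider the reference problem, and suppose $\cE(\hat\bw)\le R^2/N$, since otherwise we are done. Write $\mu_k=2^{-4k}$. By \eqref{eq:risk}, $\phi(\mu_k)=1+o(1)$ and $\phi(\mu_k/4)=o(1)$, uniformly in $k$. Identity \eqref{eq:id} then gives $\langle\ba(\mu_k/4),\one-\bp(\mu_k)\rangle\ge1/4$ for large $N$.

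Sum over $k$ and use $n_{4k+2}S_{4k}=1$. By Cauchy--Schwarz in $k$, then \eqref{eq:nu}, then Cauchy--Schwarz in $t$ and \eqref{eq:risk},
\[
cR\le\sum_t\Big(\sum_kn_{4k+2}\,a_t(\mu_k/4)^2\Big)^{1/2}\Big(\sum_kS_{4k}(1-p_t(\mu_k))^2\Big)^{1/2}\le\sqrt{N\,\cE(\hat\bw)} .\tag*{\qed}
\]

\section{Auxiliary Lemma}
The following is the nilpotent case of Carleman's resolvent inequality.
\begin{lemma}\label{lem:carleman}
If $\bB\in\mathbb C^{N\times N}$ is strictly lower triangular, then $\|(\bI+\bB)^{-1}\|_2\le\exp\big((1+\|\bB\|_F^2)/2\big)$.
\end{lemma}
\begin{proof}
Let $x_1\ge\dots\ge x_N$ be the squared singular values of $\bI+\bB$. Their product is $1$ and their sum is $N+\|\bB\|_F^2$. Using $x\le e^{x-1}$, we get $1/x_N=\prod_{i<N}x_i\le\exp(1+\|\bB\|_F^2)$.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Allen-Zhu and Li(2017)]{allenzhu} Z.~Allen-Zhu and Y.~Li. Faster principal component regression and stable matrix Chebyshev approximation. \emph{ICML}, 2017.
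\bibitem[Arnold et~al.(2019)]{arnold} S.~Arnold, P.-A.~Manzagol, R.~Babanezhad, I.~Mitliagkas and N.~Le~Roux. Reducing the variance in online optimization by transporting past gradients. \emph{NeurIPS}, 2019.
\bibitem[Ferbach et~al.(2025)]{ferbach} D.~Ferbach, K.~Everett, G.~Gidel, E.~Paquette and C.~Paquette. Dimension-adapted momentum outscales SGD. arXiv:2505.16098.
\bibitem[Frostig et~al.(2016)]{frostig} R.~Frostig, C.~Musco, C.~Musco and A.~Sidford. Principal component projection without principal component analysis. \emph{ICML}, 2016.
\bibitem[Hardt and Price(2014)]{hardt} M.~Hardt and E.~Price. The noisy power method: A meta algorithm with applications. \emph{NeurIPS}, 2014.
\bibitem[Jain et~al.(2018)]{jain} P.~Jain, S.~Kakade, R.~Kidambi, P.~Netrapalli and A.~Sidford. Accelerating stochastic gradient descent for least squares regression. \emph{COLT}, 2018.
\bibitem[Kim et~al.(2026)]{kim} J.~Kim, H.~Fu, P.~Bartlett, J.~D.~Lee and J.~Wu. Principal component regression dominates all monotone spectral filters for linear regression. arXiv:2609.39440.
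\bibitem[Lecoiu et~al.(2026)]{lecoiu} R.~Lecoiu, D.~Mukherjee and P.~Sur. Self-distillation is optimal among spectral shrinkage estimators. arXiv:2605.17778.
\bibitem[Li et~al.(2023)]{li} X.~Li, Y.~Deng, J.~Wu, D.~Zhou and Q.~Gu. Risk bounds of accelerated SGD for overparameterized linear regression. arXiv:2311.14222.
\bibitem[Mobahi et~al.(2020)]{mobahi} H.~Mobahi, M.~Farajtabar and P.~Bartlett. Self-distillation amplifies regularization in Hilbert space. \emph{NeurIPS}, 2020.
\bibitem[Tsigler and Bartlett(2023)]{tsigler} A.~Tsigler and P.~Bartlett. Benign overfitting in ridge regression. \emph{JMLR}, 2023.
\bibitem[Tsybakov(2009)]{tsybakov} A.~Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem[Varre and Flammarion(2022)]{varre} A.~Varre and N.~Flammarion. Accelerated SGD for non-strongly-convex least squares. \emph{COLT}, 2022.
\bibitem[Wahl(2020)]{wahl} M.~Wahl. Lower bounds for invariant statistical models with applications to principal component analysis. arXiv:2005.06869.
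\bibitem[Wan and Fang(2026)]{wan} H.~Wan and C.~Fang. Preconditioning and momentum are all you need for high-dimensional linear regression. arXiv:2612.08755.
\bibitem[Wu et~al.(2025)]{wu} J.~Wu, P.~Bartlett, S.~Kakade, J.~D.~Lee and B.~Yu. Risk comparisons in linear regression: Implicit regularization dominates explicit regularization. arXiv:2509.17251.
\bibitem[Yarotsky(2025)]{yarotsky} D.~Yarotsky. Corner gradient descent. arXiv:2504.12519.
\bibitem[Zhang et~al.(2024)]{zhang} H.~Zhang, Y.~Liu, Q.~Chen and C.~Fang. The optimality of (accelerated) SGD for high-dimensional quadratic optimization. arXiv:2409.09745.
\bibitem[Zou et~al.(2021)]{zou} D.~Zou, J.~Wu, V.~Braverman, Q.~Gu and S.~Kakade. Benign overfitting of constant-stepsize SGD for linear regression. \emph{COLT}, 2021.
\end{thebibliography}
\end{document}
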